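# ADAPTATION TO ALL LOCATION-SCALE INVARIANT LINEAR MODELS: THE PRICE OF AN UNKNOWN STRUCTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* For each value of its index, the adaptive varying-coefficient model is a linear space of functions of $d$ variables that is unchanged by translations and by a common rescaling of the variables. We show that this invariance alone permits first-order adaptation. For fixed $d\ge2$, searching over all invariant models with $D\le n$ coefficients costs of order $D^{1-1/d^2}$ additional parameters, although the family of these models can have of order $D^{2-2/d}$ parameters. One forecaster comes within $O(D^{1-1/d^2}\log n)$ of the logarithmic score of the Gaussian Bayes forecaster of every such model, on every data sequence whose responses and prior variances are polynomially bounded. This order is optimal in the worst case. With exogenous regressors and Gaussian errors of known variance, one estimator matches the least squares risk of every such model with leading constant one, for any design, and the exponent $1-1/d^2$ is again optimal. Under an additional design condition, one estimator attains the exact asymptotic minimax risk over Sobolev-type ellipsoids of known order $s>(d+1)/2$, uniformly over all infinite-dimensional invariant models. The procedures are not computationally practical.

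*Key words and phrases:* Adaptive varying-coefficient model, aggregation, invariance, oracle inequality, Pinsker's theorem, sequential prediction, structural adaptation.

## 1. Introduction

Let

$$Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where the regressor $X_t\in\mathbb R^d$, $d\ge2$, collects past responses, exogenous variables, or both. The adaptive varying-coefficient linear model of Fan, Yao and Cai (2003) takes

$$m(x)=a(\alpha^\top x)+b(\alpha^\top x)^\top x. \tag{1.2}$$

Lu, Tjøstheim and Yao (2007) developed an asymptotic theory for (1.2) under $\beta$-mixing, and concluded that ignorance of $\alpha$ has no first-order effect on the estimation of $a$ and $b$. Like Härdle, Hall and Ichimura (1993) and Xia and Li (1999), they work through a root-$n$ consistent estimator of the index. This needs identifiability, and it takes the form of the model as given. Yet the form is usually as uncertain as the index. We ask how much can be left unknown before the first-order risk for $m$ is affected.

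Call a non-zero linear space $M$ of continuous functions on $\mathbb R^d$ an *invariant model* if

$$g\in M,\ \lambda>0,\ c\in\mathbb R^d\quad\Longrightarrow\quad g(\lambda\,\cdot+c)\in M. \tag{1.3}$$

Thus $M$ does not depend on the origin or on the common unit of the regressors; see McCullagh (2000) for invariance as a requirement on linear models. For fixed $\alpha$, (1.2) is invariant. So, for fixed directions, are the single-index, multi-index, additive, interaction, partially linear and projection pursuit models. Sums and intersections of invariant models are invariant. A finite-dimensional invariant model will be called a *structure*. The natural polynomial sieves of any invariant model are structures.

We determine the cost of adapting to all structures at once. For a structure of dimension $D$ it amounts to an order of

$$\Delta_D=D^{1-1/d^2}$$

additional parameters. Since $\Delta_D=o(D)$, the whole form of the model can be unknown at no first-order cost. For sequential prediction in logarithmic score we give matching upper and lower bounds, with no stochastic assumption on the data (Theorem 3.1). For exogenous regressors and Gaussian errors we give an oracle inequality with leading constant one, whose remainder is optimal up to a logarithm (Theorem 3.2). Under conditions on the design and the smoothness, we also match the best of all estimators that know the model, uniformly over the infinite-dimensional invariant models (Theorem 3.3).

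Work on structural adaptation goes back to the dimensionality reduction principle of Stone (1985). Chen (1991), Golubev (1992), Gaïffas and Lecué (2007), Goldenshluger and Lepski (2009) and Baraud and Birgé (2014) treat prescribed forms, such as sums of ridge functions or compositions. Doumèche (2026) gives rates under a known differential equation. The work closest to ours concerns unknown translation-invariant subspaces; see Juditsky and Nemirovski (2009) and Ostrovskii (2024). For equispaced univariate data, the latter adapts to all such subspaces at the cost of logarithmic *factors* in the risk, and one such factor is unavoidable. We know of no earlier oracle inequality with leading constant one over all models satisfying (1.3).

The usual method of model selection (Barron, Birgé and Massart (1999)) would discretize the family of models and pay for its size. This fails here. The polynomials of degree below $N$, together with any subspace of the homogeneous polynomials of degree $N$, form a structure. Such structures have $D\asymp N^d$, and the subspace can depend on an order of $D^{2-2/d}$ parameters (Iarrobino (1972)). Discretization would therefore cost at least the order of the fit itself, and far more when $d\ge3$. We do not try to locate the structure. Lemma 4.1 shows that almost all of its defining equations can be discarded, at random, while its dimension grows by only $O(\Delta_D)$. The equations that remain have $O(\Delta_D)$ coefficients in total. Lemma 4.2 shows that this order is best possible.

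Section 2 defines the procedures and Section 3 states the results. The two lemmas occupy Section 4, and the theorems are proved in Section 5. Auxiliary proofs are collected in the Appendix.

## 2. Estimation Procedure

Let $\mathcal P_N$ be the polynomials of degree at most $N$ on $\mathbb R^d$. Let $B$ be the unit ball, $\|\cdot\|_B$ the norm of $L^2(B)$, and $\Pi_N$ the orthogonal projection of $L^2(B)$ onto $\mathcal P_N$, with $\Pi_{-1}=0$. For an invariant model $M$, let $\bar M$ be the closure in $L^2(B)$ of its restrictions to $B$, and put $M_N=\bar M\cap\mathcal P_N$. The next lemma is proved in the Appendix.

**Lemma 2.1.** (i) *The structures are exactly the non-zero finite-dimensional spaces of polynomials that are closed under differentiation and under taking homogeneous parts.*

(ii) *For every invariant model $M$, the space $M_N$ is a structure and $\Pi_N\bar M=M_N$. If $M$ is infinite-dimensional, then $\dim M_N>N$.*

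We identify a function $g$ with the vector $(g(X_1),\dots,g(X_n))^\top$ when convenient, so that $\|g\|^2=\sum_t g(X_t)^2$. For operators, $\|\cdot\|$ is the operator norm, and $P_F$ is the orthogonal projection onto $F$. Put $Y=(Y_1,\dots,Y_n)^\top$ and fix $\sigma>0$.

For a linear map $T$ from $\mathcal P_D$ into a Euclidean space and $\delta\in(0,1)$, Lemma 4.1 constructs a finite family $\mathcal N_D(T,\delta)$ of subspaces of $\mathcal P_D$. Our three procedures combine standard fits in these subspaces.

**1. Forecasting.** Let $\|\cdot\|_*$ be any norm on polynomials that comes from an inner product. For a finite-dimensional space $F$ of polynomials with $\|\cdot\|_*$-orthonormal basis $\{\phi_i\}$, let $\Gamma_F$ be the $n\times n$ matrix with entries $\sum_i\phi_i(X_t)\phi_i(X_u)$. Let $q_F$ be the density of $N(0,\sigma^2I+\Gamma_F)$.

A *forecaster* is a product over $t$ of densities for $Y_t$ that depend on $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$ only. The density $q_F$ is the Bayes forecaster for Gaussian errors and the standard Gaussian prior on $(F,\|\cdot\|_*)$. Write $\mathcal N_{D,j}=\mathcal N_D(T,e^{-j})$, where $T$ is the identity of $(\mathcal P_D,\|\cdot\|_*)$. Our forecaster is the mixture

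$$q=\sum_{D\ge1}\sum_{j\ge1}\frac1{D(D+1)j(j+1)\,|\mathcal N_{D,j}|}\sum_{F\in\mathcal N_{D,j}}q_F. \tag{2.1}$$

**2. Least squares.** Let $A_1,\dots,A_J$ be symmetric matrices with eigenvalues in $[0,1]$, and let the weights $\ell_i$ satisfy $\sum_ie^{-\ell_i}\le1$. For a probability vector $\pi$, put $A_\pi=\sum_i\pi_iA_i$. Following Bellec (2018), the *aggregate* is $A_{\hat\pi}Y$, where $\hat\pi$ minimizes

$$\|Y-A_\pi Y\|^2+\sum_i\pi_i\Big\{2\sigma^2\operatorname{tr}A_i+\tfrac12\|A_iY-A_\pi Y\|^2+25\sigma^2\ell_i\Big\}. \tag{2.2}$$

Let $Z$ be evaluation at $X_1,\dots,X_n$, so that $\hat m_F=P_{ZF}Y$ is the least squares fit in $F$. Our estimator $\hat m$ is the aggregate of the matrices $P_{ZF}$, for $D\le n$ and $F\in\mathcal N_D(Z,n^{-2})$, with weights $\log\{n|\mathcal N_D(Z,n^{-2})|\}$.

**3. Shrinkage.** Take for $\|\cdot\|_*$ the Sobolev-type norm

$$\|g\|_s^2=\sum_{j\ge0}(1+j)^{2s}\|(\Pi_j-\Pi_{j-1})g\|_B^2 .$$

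Put $w_\mu(\lambda)=(1-\mu/\sqrt\lambda)_+$, with $w_\mu(0)=0$, and $j=\lceil3\log n\rceil$. Our estimator $\check m$ is the aggregate of the matrices $w_\mu(\Gamma_F)$, for $D,\mu\in\{1,\dots,n\}$ and $F\in\mathcal N_{D,j}$, with weights $\log(n^2|\mathcal N_{D,j}|)$.

## 3. Main Results

### 3.1. Conditions and notation

The dimension $d\ge2$ is fixed. Theorem 3.1 uses none of the following conditions, Theorem 3.2 uses the first, and Theorem 3.3 uses both.

(C1) (Exogenous regressors and Gaussian errors)

Given $X_1,\dots,X_n$, the errors in (1.1) are independent $N(0,\sigma^2)$, with $\sigma$ known. Expectations are conditional on the regressors.

(C2) (Smoothness and design)

We have $s>(d+1)/2$ and $X_t\in B$ for all $t$. With $N_n=n^{1/(d+2)}$ and a constant $C_0$,

$$\|p\|^2\ge C_0^{-1}n\|p\|_B^2,\qquad \|g\|^2\le C_0n\big(\|g\|_B^2+N_n^{-2s}\|g\|_s^2\big)$$

for all polynomials $p$ of degree at most $N_n$ and all $g$ with $\|g\|_s<\infty$.

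**Remark 1.** For $s>(d+1)/2$, a function with $\|g\|_s<\infty$ has a continuous version, by (A.1) below, and we always use that version. Condition (C2) holds for dependent regressors under the following assumption.

(C2′) The process $\{X_t\}$ is strictly stationary and $\beta$-mixing, with $\beta(t)=O(t^{-b})$ for some $b>d+2$. It takes values in $B$, and its marginal density is bounded away from zero and infinity there.

**Lemma 3.1.** *If $s>(d+1)/2$ and* (C2′) *holds, there is a constant $C_0$ such that* (C2) *holds with probability tending to one.*

The proof is in the Appendix. For Theorem 3.1, put

$$v_D(x)=\sup\{p(x)^2:p\in\mathcal P_D,\ \|p\|_*\le1\},\qquad V_D=\sigma^{-2}\sum_{t=1}^n\{Y_t^2+v_D(X_t)\}.$$

Here $v_D(x)$ is the prior variance of $m(x)$ under $q_{\mathcal P_D}$. For Theorem 3.3, fix $L>0$ and put

$$\mathcal W(M)=\{g\in\bar M:\|g\|_s\le L\},\qquad R_n(M)=\inf_{\tilde m}\sup_{m\in\mathcal W(M)}E\|\tilde m-m\|^2 .$$

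The infimum is over all estimators, which may use $M$, $s$ and $L$.

### 3.2. Adaptation properties

The first theorem is deterministic. It therefore applies to every sample path of an autoregression, whether or not the process is stationary or the model is correct.

**Theorem 3.1.** *There are positive constants $c,C,D_0$, depending only on $d$, with the following properties.*

(i) *For every $n$ and $D$, every sequence $(X_t,Y_t)_{t\le n}$, and every structure $S$ of dimension at most $D$,*

$$\log\frac{q_S(Y)}{q(Y)}\le C\,D^{1-1/d^2}\log(2+D+V_D). \tag{3.1}$$

(ii) *Let $D\ge D_0$, and let $n$ be large enough in terms of $d$, $D$, $\sigma$ and $\|\cdot\|_*$. For every forecaster $q'$ there are data with $X_t\in B$ and $V_D\le n^2$, and a structure $S$ of dimension at most $D$, such that*

$$\log\frac{q_S(Y)}{q'(Y)}\ge c\,D^{1-1/d^2}\log n .$$

**Theorem 3.2.** *Let* (C1) *hold and $n\ge2$. There are positive constants $c,C,D_0$, depending only on $d$, with the following properties.*

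(i) *For every design, every function $m$, and every structure $S$ of dimension at most $D\le n$,*

$$E\|\hat m-m\|^2\le E\|\hat m_S-m\|^2+C\sigma^2D^{1-1/d^2}\log n+n^{-2}\|m\|^2. \tag{3.2}$$

(ii) *Let $D_0\le D\le n/2$. For Lebesgue almost every design and every estimator $\tilde m$, there are a structure $S$ of dimension at most $D$ and $m\in S$ such that*

$$E\|\tilde m-m\|^2\ge E\|\hat m_S-m\|^2+c\,\sigma^2D^{1-1/d^2}+n^{-2}\|m\|^2 .$$

**Theorem 3.3.** *Let* (C1) *and* (C2) *hold. There are $c>0$ and $n_0$, depending only on $d,s,L,\sigma$ and $C_0$, such that for all $n\ge n_0$ and all infinite-dimensional invariant models $M$,*

$$\sup_{m\in\mathcal W(M)}E\|\check m-m\|^2\le(1+n^{-c})\,R_n(M). \tag{3.3}$$

*The estimator $\check m$ depends on neither $M$ nor $L$.*

Combining this with Lemma 3.1 gives the following result for sums of terms of the form (1.2).

**Corollary 3.4.** *Let* (C1) *and* (C2′) *hold, and $s>(d+1)/2$. With probability tending to one,* (3.3) *holds simultaneously for all $r\ge1$ and all unit vectors $\alpha_1,\dots,\alpha_r$, with*

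$$M=\Big\{x\mapsto\sum_{i=1}^r\big(a_i(\alpha_i^\top x)+b_i(\alpha_i^\top x)^\top x\big):\ a_i,b_i\text{ continuous}\Big\}.$$

No bound on $r$, separation of the indices, or identifiability is required.

**Remark 2.** The remainders should be compared with what the benchmarks pay for their own coefficients. The variance of $\hat m_S$ is $\sigma^2\dim S$ when its design matrix has full column rank. The corresponding cost for $q_S$ is $\frac12\log\det(I+\sigma^{-2}\Gamma_S)$. For fixed $S$ and bounded stationary ergodic regressors with a density, this is $\frac12(\dim S)\log n+O(1)$ almost surely.

**Remark 3.** Both parts of (1.3) are needed for leading constant one. The derivatives of any $p\in\mathcal P_{2N}$ span a translation-invariant space of dimension at most $2\dim\mathcal P_N\sim2^{1-d}\dim\mathcal P_{2N}$. By the argument for Theorem 3.2(ii), adaptation to these spaces inflates the risk by a factor of at least $2^{d-1}-o(1)$. On the other hand, every non-zero homogeneous polynomial spans a line invariant under $x\mapsto\lambda x$. For a generic design, these lines interpolate arbitrary data.

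**Remark 4.** The results concern the function $m$ under global losses, not the index or the separate coefficient functions. For pointwise loss an unknown orientation can cost a logarithmic factor (Serdyukova (2026)). Theorems 3.2 and 3.3 exclude lagged responses. The lower bounds are worst-case statements, and a search restricted to a smaller family, such as (1.2) alone, can cost less. Finally, the families $\mathcal N_D$ are too large for practical computation.

## 4. Two Key Lemmas

The constants in this section depend only on $d$. Neither lemma involves a design or a distribution.

### 4.1. Enlargement lemma

**Lemma 4.1.** *For each $D\ge1$ there is a collection $\mathcal F_D$ of subspaces of $\mathcal P_D$ with the following properties.*

(i) *Every $F\in\mathcal F_D$ has dimension at most $D+C\Delta_D$.*

(ii) *Every structure of dimension $D$ is contained in some $F\in\mathcal F_D$.*

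(iii) *Let $T$ be a linear map from $\mathcal P_D$ into a Euclidean space, and let $\delta\in(0,1)$. There is a subset $\mathcal N_D(T,\delta)$ of $\mathcal F_D$ with*

$$\log|\mathcal N_D(T,\delta)|\le C\Delta_D\log(2D/\delta)$$

*such that every $F\in\mathcal F_D$ satisfies $\|P_{TF}-P_{TF'}\|\le\delta$ for some $F'\in\mathcal N_D(T,\delta)$.*

**Proof.** *Step 1: the equations of a structure.* This step is the standard-monomial description of an ideal (Cox, Little and O'Shea (2015)), written in terms of derivatives. For exponents $\beta,\gamma\in\{0,1,\dots\}^d$, put $|\beta|=\sum_i\beta_i$. Write $\gamma\le\beta$ for the coordinatewise order. Write $\gamma\prec\beta$ if $|\gamma|=|\beta|$ and $\gamma$ strictly precedes $\beta$ lexicographically.

Let $S$ be a structure of dimension $D$. Let $\mathcal O$ be the set of $\beta$ for which the functional $p\mapsto\partial^\beta p(0)$ on $S$ is not a linear combination of those indexed by $\gamma\prec\beta$. Since $S$ is the direct sum of its homogeneous parts, the functionals indexed by $\mathcal O$ form a basis of the dual of $S$. Hence $|\mathcal O|=D$. For $\beta\notin\mathcal O$, put $G_\beta=\{\gamma\in\mathcal O:\gamma\prec\beta\}$. By induction along $\prec$, there are numbers $\theta_{\beta\gamma}$ with $\partial^\beta p(0)=\sum_{\gamma\in G_\beta}\theta_{\beta\gamma}\partial^\gamma p(0)$ on $S$. Applying this to $\partial^{\nu-\beta}p\in S$ gives

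$$\partial^\nu p(0)=\sum_{\gamma\in G_\beta}\theta_{\beta\gamma}\,\partial^{\nu-\beta+\gamma}p(0) \tag{4.1}$$

for all $p\in S$ and $\nu\ge\beta$. As $\nu-\beta+\gamma\prec\nu$, it follows that $\nu\notin\mathcal O$. So $\mathcal O$ is a lower set for $\le$. In particular, it contains $0$, its elements have degree below $D$, and $S\subset\mathcal P_D$.

Let $h(j)$ be the number of elements of $\mathcal O$ of degree $j\ge1$. Each such element $\beta$ has a coordinate $\beta_i\ge j/d$. For fixed $i$, the segments $\{\beta-le_i:0\le l\le\beta_i\}$ are disjoint subsets of $\mathcal O$. Thus at most $dD/j$ of these elements have $\beta_i\ge j/d$, and $h(j)\le d^2D/j$. Consequently

$$1+|G_\beta|\le(1+d^2)D/|\beta|,\qquad \beta\notin\mathcal O,\ |\beta|\le D. \tag{4.2}$$

*Step 2: a random selection of equations.* Let $U=\mathcal O+[0,1)^d$, a lower set of volume $D$ in the positive orthant. Take a Poisson process on the complement of $U$ in the orthant, with intensity $(y_1+\dots+y_d)/D$ at $y$. *Mark* $\beta\notin\mathcal O$ if the cube $\beta+[0,1)^d$ contains a point of the process. For $\gamma\notin\mathcal O$, let $u(\gamma)$ be the probability that no $\beta\le\gamma$ is marked. We claim that

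$$\sum_{\gamma\notin\mathcal O}u(\gamma)\le C\Delta_D. \tag{4.3}$$

Write points of the orthant as $x=t\omega$, with $\omega$ in the unit simplex and $dx=t^{d-1}dt\,d\omega$. Then $U=\{t\omega:t<\rho(\omega)\}$ for a function $\rho$ with $\int\rho^d\,d\omega=dD$. Put $g(\omega)=\omega_1\cdots\omega_d$.

Suppose that $t\omega$ lies in the cube of $\gamma\notin\mathcal O$, and put $t_0=\max\{\rho(\omega),t/2\}$. The box with corners $t_0\omega$ and $t\omega$ lies outside $U$, and a Poisson point in it marks some $\beta\le\gamma$. The box has volume $(t-t_0)^dg(\omega)$, and the intensity on it is at least $t_0/D$. Therefore

$$u(\gamma)\le\exp\{-t_0(t-t_0)^dg(\omega)/D\}.$$

Integrate this over the complement of $U$, treating $t\le2\rho$ and $t>2\rho$ separately. The sum in (4.3) is then at most

$$
\begin{aligned}
&\int\Big\{(2\rho)^{d-1}\int_0^\infty e^{-\rho gz^d/D}\,dz+\int_0^\infty t^{d-1}e^{-g(t/2)^{d+1}/D}\,dt\Big\}d\omega\\
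&\qquad\le CD^{1/d}\int\rho^{d-1-1/d}g^{-1/d}\,d\omega+CD^{d/(d+1)}\int g^{-d/(d+1)}\,d\omega .
\end{aligned}
$$

The last integral is a finite Dirichlet integral, and $d/(d+1)\le1-1/d^2$. For the other term put $k=(d+1)/d^2\in(0,1)$. Hölder's inequality gives

$$\int\rho^{d-1-1/d}g^{-1/d}\,d\omega\le\Big(\int\rho^d\,d\omega\Big)^{1-k}\Big(\int g^{-d/(d+1)}\,d\omega\Big)^{k}\le CD^{1-k}.$$

Since $1-k+1/d=1-1/d^2$, this proves (4.3).

Let $\mathcal B$ be the set of minimal marked exponents of degree at most $D$. Call an exponent of degree at most $D$ *free* if it lies above no element of $\mathcal B$. By (4.3), the expected number of free exponents outside $\mathcal O$ is at most $C\Delta_D$.

To count coefficients we use an identity of the kind that Efron (1965) used for random convex hulls. The cube of $\beta$ has Poisson mean $z_\beta=(|\beta|+d/2)/D$. By independence of the marks, for $\beta\notin\mathcal O$ with $|\beta|\le D$,

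$$P(\beta\in\mathcal B)=(e^{z_\beta}-1)\,u(\beta)\le C\,u(\beta)|\beta|/D .$$

With (4.2) and (4.3), this gives $E\sum_{\beta\in\mathcal B}(1+|G_\beta|)\le C\Delta_D$. Hence, for a constant $C_1$, some realization satisfies both

$$\#\{\text{free exponents}\}\le D+C_1\Delta_D,\qquad\sum_{\beta\in\mathcal B}(1+|G_\beta|)\le C_1\Delta_D. \tag{4.4}$$

*Step 3: the collection $\mathcal F_D$.* Now forget $S$. A *scheme* is any set $\mathcal B$ of exponents of degree at most $D$, together with sets $G_\beta\subset\{\gamma:\gamma\prec\beta\}$ for $\beta\in\mathcal B$, such that (4.4) holds. Put $K=\dim\mathcal P_D\le(2D)^d$. A scheme is determined by the list of its pairs $(\beta,\beta)$ and $(\beta,\gamma)$, so there are at most $(K^2+1)^{C_1\Delta_D}$ schemes.

Fix a scheme and real numbers $\theta=(\theta_{\beta\gamma})$. For each non-free $\nu$ of degree at most $D$, impose the single equation (4.1) in which $\beta$ is the lexicographically first element of $\mathcal B$ below $\nu$. Let $F(\theta)$ be the space of solutions in $\mathcal P_D$. The system is triangular for $\prec$. The derivatives at zero with free exponents can therefore be chosen arbitrarily, and they determine the others in at most $K$ recursive steps. So $\dim F(\theta)$ is the number of free exponents, and $F(\theta)$ has a basis whose coefficients are polynomials in $\theta$ of degree at most $K$.

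Let $\mathcal F_D$ consist of the spaces $F(\theta)$ for all schemes and all $\theta$. Then (i) follows from (4.4), and (ii) from Steps 1 and 2.

*Step 4: discretization.* Fix a scheme. Let $W(\theta)$ be the matrix of the images under $T$ of the basis just described, in an orthonormal basis of $T\mathcal P_D$. It has at most $K$ rows and $K$ columns. For $\tau>0$, put

$$Q(\theta,\tau)=W(W^\top W+\tau I)^{-1}W^\top .$$

As $\tau\downarrow0$, this converges to $P_{TF(\theta)}$. Its entries lie in $[-1,1]$ and have the form $f_{ij}/f$, where $f=\det(W^\top W+\tau I)>0$, and $f$ and $f_{ij}$ are polynomials in $(\theta,\tau)$ of degree at most $2K^2$.

Consider the polynomials $f_{ij}-zf$, with $z\in(\delta/K)\mathbb Z\cap[-2,2]$. There are at most $5K^3/\delta$ of them. If they have the same signs at two points, the corresponding matrices $Q$ differ by at most $\delta/K$ in each entry, and so by at most $\delta$ in norm.

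We use the bound of Warren (1968), in the form of Matoušek (2002, Theorem 6.2.1): for $u\ge v\ge2$, any $u$ real polynomials of degree at most $a$ in $v$ variables have at most $(50au/v)^v$ sign vectors in $\{-,0,+\}^u$. The restrictions on $u$ and $v$ can be met by adding dummy variables and polynomials. Here there are at most $C_1\Delta_D+1$ variables, so there are at most $\exp\{C\Delta_D\log(2D/\delta)\}$ sign vectors.

Assign to each $\theta$ a sign vector that occurs at $(\theta,\tau)$ along a sequence $\tau\downarrow0$. If $\theta$ and $\theta'$ receive the same vector, then $\|P_{TF(\theta)}-P_{TF(\theta')}\|\le\delta$. Keeping one space for each assigned vector and each scheme proves (iii). $\square$

### 4.2. Hidden structure lemma

The converse rests on the fact that every polynomial of degree $N$ lies in a structure noticeably smaller than $\mathcal P_N$. The count of derivatives below is of the kind used for compressed algebras by Iarrobino (1984).

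**Lemma 4.2.** *There are $c>0$ and $D_0$ such that, for each $D\ge D_0$, some $N$ satisfies*

$$D+c\Delta_D\le\dim\mathcal P_N\le2D$$

*and has the property that every $p\in\mathcal P_N$ belongs to a structure $S\subset\mathcal P_N$ of dimension at most $D$.*

**Proof.** Put $K_N=\dim\mathcal P_N$. For $j\ge N/2$, the homogeneous polynomials of degree $j$ form a space of dimension at least $c_1N^{d-1}$. Let $l=\lfloor(c_1N^{d-1}/2)^{1/d}\rfloor$, so that $1\le l\le N/2$ for large $N$. If $p$ has homogeneous parts $p_0,\dots,p_N$, put

$$S=\mathcal P_{N-l}+\operatorname{span}\{\partial^\nu p_j:\ (N-j)+|\nu|<l\}.$$

This space contains $p$, and it is a structure by Lemma 2.1(i). There are at most $l^{d+1}$ pairs $(j,\nu)$ in the list. Hence

$$\dim S\le K_N-c_1lN^{d-1}+l^{d+1}\le K_N-\tfrac12c_1lN^{d-1}\le K_N-c_2K_N^{1-1/d^2},$$

because $lN^{d-1}\asymp N^{d-1/d}$ and $K_N\asymp N^d$.

Now take the least $N$ with $K_N\ge D+c_2\Delta_D/2$. Since $K_N-K_{N-1}=O(D^{1-1/d})=o(\Delta_D)$, we have $K_N\le D+c_2\Delta_D\le2D$ for large $D$. Then $\dim S\le D$. $\square$

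## 5. Proof of the Main Results

By rescaling, we take $\sigma=1$. We use the following bound for the aggregate defined by (2.2), under (C1):

$$E\|A_{\hat\pi}Y-m\|^2\le\min_i\big\{E\|A_iY-m\|^2+25\ell_i\big\}. \tag{5.1}$$

Up to the numerical constant it is due to Bellec (2018). A proof is included in the Appendix.

### 5.1. Proof of Theorem 3.1

We have

$$-2\log q_F(Y)=n\log(2\pi)+\log\det(I+\Gamma_F)+Y^\top(I+\Gamma_F)^{-1}Y, \tag{5.2}$$

and the last term equals $\min_{p\in F}\{\|Y-p\|^2+\|p\|_*^2\}$. This is the usual starting point for worst-case bounds on Gaussian forecasters (Kakade, Seeger and Foster (2005)). Regard $Z$ as a map on $(\mathcal P_D,\|\cdot\|_*)$. Then $\Gamma_F=ZP_FZ^*$ for $F\subset\mathcal P_D$, and both $\operatorname{tr}(ZZ^*)$ and $\|Y\|^2$ are at most $V=V_D$.

(i) The bound increases with $D$, so we may suppose that $\dim S=D$. Choose $F\in\mathcal F_D$ containing $S$. The matrix $\Gamma_F-\Gamma_S$ is positive semidefinite, with rank at most $C\Delta_D$ and norm at most $V$. Passing from $S$ to $F$ therefore does not increase the last term of (5.2), and it increases the log-determinant by at most $C\Delta_D\log(1+V)$.

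Put $j=\lceil2\log(2+V)\rceil$ and $\delta=e^{-j}$. Choose $F'\in\mathcal N_{D,j}$ with $\|P_F-P_{F'}\|\le\delta$. Then $-\delta ZZ^*\preceq\Gamma_{F'}-\Gamma_F\preceq\delta ZZ^*$. Passing from $F$ to $F'$ increases the log-determinant by at most $\delta V\le1$, and the last term by at most $\delta V^2\le1$.

Finally, (2.1) and Lemma 4.1(iii) give

$$\log\frac{q_{F'}(Y)}{q(Y)}\le\log\{D(D+1)j(j+1)\}+C\Delta_D\{\log(2D)+j\}.$$

Adding the three bounds proves (3.1).

(ii) Take $N$ from Lemma 4.2 and put $K=\dim\mathcal P_N$. Note that $N\le D$. Choose $K$ points of $B$ that determine the polynomials in $\mathcal P_N$, and let $X_t$ run through them cyclically. For large $n$, we have $\|p\|^2\ge\sqrt n\,\|p\|_*^2$ on $\mathcal P_N$. So $\Gamma_{\mathcal P_N}$ has $K$ non-zero eigenvalues, each at least $\sqrt n$.

Given $Y$, let $\hat p$ minimize $\|Y-p\|^2+\|p\|_*^2$ over $\mathcal P_N$. Let $S\subset\mathcal P_N$ be a structure of dimension at most $D$ that contains $\hat p$. The last term of (5.2) is the same for $S$ and for $\mathcal P_N$. The matrix $\Gamma_S\preceq\Gamma_{\mathcal P_N}$ has rank at most $D$, so comparison of the ordered eigenvalues gives

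$$\log q_S(Y)\ge\log q_{\mathcal P_N}(Y)+\tfrac14(K-D)\log n .$$

Since $v_D$ is bounded on $B$, Markov's inequality shows that $q_{\mathcal P_N}$ gives the set $\{V_D\le n^2\}$ mass at least $1/2$ for large $n$. As $q'$ integrates to one, some $Y$ in that set has $q'(Y)\le2q_{\mathcal P_N}(Y)$. The claim follows from $K-D\ge c\Delta_D$. $\square$

### 5.2. Proof of Theorem 3.2

(i) Again suppose that $\dim S=D$, and choose $F\in\mathcal F_D$ containing $S$. Choose $F'\in\mathcal N_D(Z,n^{-2})$ with $\|P_{ZF}-P_{ZF'}\|\le n^{-2}$. These two projections have the same rank, which is at most $\dim ZS+C\Delta_D$. Moreover,

$$m^\top(I-P_{ZF'})m\le m^\top(I-P_{ZF})m+n^{-2}\|m\|^2\le m^\top(I-P_{ZS})m+n^{-2}\|m\|^2 .$$

Hence $E\|\hat m_{F'}-m\|^2\le E\|\hat m_S-m\|^2+C\Delta_D+n^{-2}\|m\|^2$. The weight of $F'$ is at most $C\Delta_D\log n$, and (5.1) gives (3.2).

(ii) Take $N$ from Lemma 4.2, so that $K=\dim\mathcal P_N\le n$. For almost every design, $Z$ is injective on $\mathcal P_N$. Give $m$ the centred Gaussian prior on $Z\mathcal P_N$ with variance $n$ in each orthonormal coordinate. The Bayes risk is $Kn/(n+1)\ge K-1$, and the prior mean of $n^{-2}\|m\|^2$ is $K/n\le1$. So some $m\in\mathcal P_N$ satisfies

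$$E\|\tilde m-m\|^2-n^{-2}\|m\|^2\ge K-2\ge D+c\Delta_D-2 .$$

This $m$ lies in a structure $S$ of dimension at most $D$, for which $E\|\hat m_S-m\|^2\le D$. Halving $c$ and increasing $D_0$ completes the proof. $\square$

### 5.3. Proof of Theorem 3.3

Here the constants, and the meaning of "large $n$", depend only on $d,s,L$ and $C_0$.

*Step 1: choice of a sieve.* Put $H(N)=\dim M_N$. In the notation of Section 4.1, the set $\mathcal O$ for $M_N$ consists of the exponents of degree at most $N$ in the set $\mathcal O$ for $M_{lN}$. The map $\beta\mapsto\lfloor\beta/l\rfloor$ sends the second set into the first, and is at most $l^d$-to-one. Thus $H(lN)\le l^dH(N)$ for integers $l\ge1$.

Let $N_*$ be the largest $N\ge1$ with $H(N)\le nN^{-2s}$, and put $H_*=H(N_*)$. Since $n(2N_*)^{-2s}<H(2N_*)\le2^dH_*$ and $H_*>N_*$, we have

$$H_*\asymp nN_*^{-2s},\qquad N_*\le n^{1/(2s+1)},\qquad H_*\ge cn^{1/(2s+1)}. \tag{5.3}$$

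Let $N=\lceil n^\epsilon\rceil N_*$, $S=M_N$ and $D=\dim S$, where $\epsilon>0$ is small in terms of $d$ and $s$. As $2s+1>d+2$, for large $n$ we have $N\le N_n$ and $D\le n$. Also $D\le Cn^{d\epsilon}H_*$. It follows from (5.3) that

$$1+nN^{-2s}+\Delta_D\log n\le Cn^{-c}H_* . \tag{5.4}$$

*Step 2: the benchmark.* We follow Pinsker (1980). Let $\lambda_1\ge\dots\ge\lambda_D$ be the non-zero eigenvalues of $\Gamma_S$. By (C2) there are $D$ of them, and $\|g\|^2\le Cn\|g\|_s^2$ for all $g$, so $\lambda_1\le Cn$. In the corresponding eigenbasis, the vectors of values of $\{p\in S:\|p\|_s\le L\}\subset\mathcal W(M)$ form the ellipsoid

$$\Theta=\Big\{\theta:\sum_i\theta_i^2/\lambda_i\le L^2\Big\}.$$

Choose $\mu_0\in(0,\sqrt{\lambda_1})$ so that $\tau_i^2=(\sqrt{\lambda_i}/\mu_0-1)_+$ satisfies $\sum_i\tau_i^2/\lambda_i=L^2$. Put $w_i=w_{\mu_0}(\lambda_i)=\tau_i^2/(1+\tau_i^2)$. Then $\mu_0^2L^2=\sum_iw_i(1-w_i)$, and we define

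$$R=\sum_iw_i=\mu_0^2L^2+\sum_iw_i^2 .$$

By (C2) and (5.3), $\|p\|^2\ge c_1H_*\|p\|_s^2$ on $M_{N_*}$. Hence $\lambda_i\ge c_1H_*$ for $i\le H_*$. Either $\mu_0^2\ge c_1H_*/4$, or $w_i\ge1/2$ for all $i\le H_*$. In both cases,

$$R\ge cH_* . \tag{5.5}$$

*Step 3: upper bound.* Choose $F\in\mathcal F_D$ containing $S$, and $F'\in\mathcal N_{D,j}$ with $\|P_F-P_{F'}\|\le n^{-3}$. Put $\mu=\lceil\mu_0\rceil$, which is at most $n$ for large $n$. Then $A=w_\mu(\Gamma_{F'})$ is one of the matrices aggregated in $\check m$.

The function $w_\mu^2$ is non-decreasing, takes values in $[0,1]$, and is at most $w_{\mu_0}^2$. It is also $1$-Lipschitz, since $\mu\ge1$. The matrix $\Gamma_F-\Gamma_S$ has rank at most $C\Delta_D$, and $\|\Gamma_{F'}-\Gamma_F\|\le Cn^{-2}$. Weyl's eigenvalue inequalities therefore give

$$\operatorname{tr}A^2\le\sum_iw_i^2+C\Delta_D .$$

Let $m\in\mathcal W(M)$. By Lemma 2.1, $p=\Pi_Nm$ lies in $S$. Put $p'=P_{F'}p$, so that $\|p'\|_s\le L$ and $\|p-p'\|_s\le n^{-3}L$. Since $\lambda\{1-w_\mu(\lambda)\}^2\le\mu^2$, we have $\|(I-A)p'\|\le\mu L$. By (C2), $\|m-p\|^2\le CnN^{-2s}$ and $\|p-p'\|\le C$. Thus

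$$\|(I-A)m\|\le\mu_0L+C(1+\sqrt n\,N^{-s}).$$

The weight of $A$ is at most $C\Delta_D\log n$, and $\mu_0L\le\sqrt R$. Combining these bounds with (5.1), (5.4) and (5.5), we obtain

$$\sup_{m\in\mathcal W(M)}E\|\check m-m\|^2\le(1+Cn^{-c})R. \tag{5.6}$$

*Step 4: lower bound.* Put $\eta=R^{-1/4}$ and $r=\lceil R^{3/4}\rceil$. Set $\theta_i=0$ for the $r$ indices with the largest $\tau_i^2/\lambda_i$. Give the other coordinates independent $N(0,(1-\eta)\tau_i^2)$ priors. The Bayes risk is at least $(1-\eta)(R-r)$.

The remaining indices have $\tau_i^2/\lambda_i\le L^2/r$. Bernstein's inequality for weighted sums of chi-squared variables therefore gives

$$P(\theta\notin\Theta)\le e^{-c\eta^2r}\le e^{-cR^{1/4}} .$$

In bounding the minimax risk over $\Theta$, we may suppose that the estimator takes values in this convex set. Its squared norm is then at most $Cn$, and $E\|\theta\|^4\le Cn^2$ under the prior. By the Cauchy–Schwarz inequality, the event $\{\theta\notin\Theta\}$ contributes at most $Cn\,e^{-cR^{1/4}/2}$ to its average risk. Using (5.3) and (5.5), we conclude that

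$$R_n(M)\ge(1-\eta)(R-r)-Cn\,e^{-cR^{1/4}/2}\ge(1-Cn^{-c})R .$$

Together with (5.6), and after decreasing $c$, this proves (3.3). $\square$

## Appendix

**Proof of Lemma 2.1.** Let $T_j$ be the space of homogeneous polynomials of degree $j$ in $\bar M$. Let $I_j$ be the space of homogeneous polynomials $P$ of degree $j$ with $P(\partial)p=0$ for all $p\in T_j$. The pairing $(P,p)\mapsto P(\partial)p$ in degree $j$ is non-degenerate, so $T_j$ is in turn the annihilator of $I_j$.

We first show that each $P\in I_j$ annihilates $\bar M$. Let $g\in M$ and let $\phi$ be a smooth function of compact support. For $\lambda>0$, the function

$$x\mapsto\int g(\lambda x+c)\phi(c)\,dc=\int g(y)\phi(y-\lambda x)\,dy$$

lies in $\bar M$. It is smooth in $\lambda\ge0$ as an element of $L^2(B)$. Its $j$th derivative at $\lambda=0$ is $p(x)=\int g(y)(-x^\top\nabla)^j\phi(y)\,dy$, which therefore lies in $T_j$. So $0=P(\partial)p=j!\int g\,P(-\partial)\phi$. Thus $P(\partial)g=0$ as a distribution on $B$, and this extends to all $g\in\bar M$.

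Next let $g\in\bar M$, $P\in I_j$ with $j\le N$, and $Q=P(\partial)\Pi_Ng$. Put $\psi=(1-x^\top x)^jQ$. Then $\psi$ lies in the Sobolev space $H_0^j(B)$, and $P(-\partial)\psi\in\mathcal P_N$. Hence

$$\int_B(1-x^\top x)^jQ^2=\int_B(\Pi_Ng)\,P(-\partial)\psi=\int_Bg\,P(-\partial)\psi=0,$$

and $Q=0$. This is a form of the commutation of derivatives with polynomial projections on the ball; see Li and Xu (2014). For $j>N$, $P(\partial)\Pi_Ng=0$ trivially.

If a polynomial is annihilated by every $I_j$, evaluation at zero shows that its part of degree $j$ lies in $T_j$. This applies to $\Pi_Ng$ and to its derivatives. Therefore $\Pi_N\bar M=M_N=\bigoplus_{j\le N}T_j$, and this space is closed under differentiation. Since $\Pi_Ng\to g$ and $\bar M\ne\{0\}$, the space $\bar M$ contains a non-zero polynomial, and hence the constants. By Taylor's formula, a non-zero space of polynomials that is closed under differentiation and under taking homogeneous parts satisfies (1.3). So $M_N$ is a structure.

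If $\bar M$ contains polynomials of unbounded degree, differentiation shows that every $T_j$ is non-zero, and $\dim M_N>N$ for all $N$. Otherwise $\bar M=M_N$ for some $N$. In that case, for every $g\in M$ and $\lambda>0$, the function $g(\lambda\,\cdot)$ is a polynomial on $B$. Hence $g$ is a polynomial on $\mathbb R^d$, and $M=M_N$. A structure must fall in the second case and an infinite-dimensional model in the first. This proves both parts. $\square$

**Proof of Lemma 3.1.** We use the Nikol'skii inequality on the ball: $\sup_Bp^2\le C(1+N)^{d+1}\|p\|_B^2$ for $p\in\mathcal P_N$ (see Ditzian and Prymak (2016)). Summing over dyadic blocks of degrees gives

$$\sup_B|g-\Pi_Ng|\le CN^{(d+1)/2-s}\|g\|_s,\qquad N\ge1. \tag{A.1}$$

Put $\|g\|_\circ^2=\|g\|_B^2+N_n^{-2s}\|g\|_s^2$. Then $\sup_Bg^2\le CN_n^{d+1}\|g\|_\circ^2$. By (A.1), it suffices to prove the second inequality of (C2) on $\mathcal P_{N'}$, where $N'$ is a sufficiently large fixed power of $n$.

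Choose $a$ with $1/b<a<1/(d+2)$, and split the sample into $k=\lceil n^a\rceil$ subsequences with spacing $k$. By the coupling lemma of Berbee (1979), each can be replaced by an i.i.d. sample. The total probability of a discrepancy is at most $n\beta(k)\to0$.

The matrix Chernoff inequality (Tropp (2012)) concerns a sum of independent positive semidefinite $K\times K$ matrices of norm at most $A$. If the mean of the sum is at least $\mu I$, then the sum is at least $\mu I/2$, except with probability $Ke^{-\mu/(8A)}$. If the mean is at most $\mu I$, then the sum is at most $2\mu I$, except with probability $Ke^{-\mu/(3A)}$.

Apply this to the Gram matrices of each subsequence. For the lower bound use the polynomials of degree at most $N_n$ with the norm $\|\cdot\|_B$. For the upper bound use $(\mathcal P_{N'},\|\cdot\|_\circ)$. In both cases $K$ is polynomial in $n$, $\mu\asymp n/k$, and $\mu/A\ge cn^{1/(d+2)-a}$. The failure probabilities, summed over the $k$ subsequences, tend to zero. Adding the $k$ inequalities gives (C2). $\square$

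**Proof of (5.1).** The argument is that of Bellec (2018). Criterion (2.2) equals $\frac12\|A_\pi Y\|^2$ plus an affine function of $\pi$. Its value at the $k$th vertex of the simplex therefore exceeds its minimum by at least $\frac12\|A_{\hat\pi}Y-A_kY\|^2$. Put $B_i=A_i-A_k$ and

$$\zeta_i=2\varepsilon^\top B_iY-2\operatorname{tr}B_i-\tfrac12\|B_iY\|^2 .$$

Expanding the squares gives

$$\|A_{\hat\pi}Y-m\|^2\le\|A_kY-m\|^2+25\ell_k+\max_i(\zeta_i-25\ell_i).$$

In an eigenbasis of $B_i$, the variable $\zeta_i$ is a sum of independent terms

$$u(\xi^2-1)+v\xi-\tfrac12b^2(1+z^2),\qquad u=2b-\tfrac12b^2,\quad v=(2-b)bz .$$

Here $\xi$ is standard normal, $b\in[-1,1]$ is an eigenvalue, and $z$ is the corresponding coordinate of $m$. For $|\lambda u|\le1/4$,

$$\log E\exp[\lambda\{u(\xi^2-1)+v\xi\}]\le2\lambda^2u^2+\lambda^2v^2 .$$

Since $u^2\le25b^2/4$ and $v^2\le9b^2z^2$, the choice $\lambda=1/25$ gives $Ee^{\zeta_i/25}\le1$. By Jensen's inequality,

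$$E\max_i(\zeta_i-25\ell_i)\le25\log\sum_ie^{-\ell_i}\le0. \qquad\square$$
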